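# Tight lower bounds for testing whether the optimal combination of binary classifiers depends on the loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brossier and Lafitte call a training set *of poor quality*, for a list of $m$ binary classifiers, when two convex losses lead to optimal combinations with contradictory decisions. They give a sufficient condition for $m=3$. This paper determines how far that test can be improved. For three classifiers and a truth table without empty column, we obtain a necessary and sufficient condition made of two explicit inequalities, and we show that no finite list of losses can replace it. For general $m$, poor quality is NP-complete. It can be decided in time $2^{O(m^2)}$ but, under the exponential time hypothesis, not in time $2^{o(m^2)}$, although the truth table has only $2^m$ entries. Unconditionally, the least total degree of a family of polynomials whose signs decide the quality is $4^{m^2+O(m\log m)}$. The three lower bounds come from a single family of truth tables.

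## 1. Introduction

A standard way to combine binary classifiers $h_1,\dots,h_m$ is a weighted vote $\operatorname{sign}\sum_j\beta_jh_j$. Minimizing the number of errors of the vote is NP-hard [7], so the weights are usually chosen to minimize a convex risk. The exponential loss (boost) and the logistic loss (logit) are the most common choices among the classification calibrated losses of Bartlett, Jordan and McAuliffe [1]. On a fixed list of classifiers, the result can be far from the best vote [2, 11], and it can depend on the loss.

Brossier and Lafitte [3] study this dependence through the truth table, which counts the examples in each of the $2^m$ patterns of right and wrong answers. They say that the data are of poor quality if two losses return opposite decisions on some pattern. For three classifiers, they compare boost with logit by reading the signs of four explicit functions of the table [3, section 6.3]. This is a sufficient condition, and they list the characterization of data quality among their perspectives.

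Related questions have been studied in other fields. Under some hypotheses, the sign or the direction of regression coefficients does not depend on the link function (Owen and Roediger [13], Li and Duan [10]). The portfolios that are optimal for some concave utility were described by Dybvig and Ross [4]. Post [14] tests a given portfolio by linear programming, and Longarela [12] describes the whole set by mixed-integer constraints. We know of no earlier lower bound for deciding whether a decision is common to all losses.

This paper asks whether the test of [3] can be made exact, and whether it can be extended to $m$ classifiers. The answers are the following.

- **Three classifiers.** An exact and explicit test exists (theorem 3.2). Comparing finitely many fixed losses never gives an exact test (corollary 3.4).
- **Time.** Poor quality is NP-complete. Under the exponential time hypothesis, the time needed is $2^{\Theta(m^2)}$, so no test is polynomial in the size of the truth table (theorem 5.1).
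- **Formulae.** The smallest exact test by signs of polynomials has total degree $4^{m^2+O(m\log m)}$ (theorem 5.3). To first order in the exponent, this is the square of the number of weighted votes.

The paper is organized as follows.

Section 2 sets the notations and describes the weights that are optimal for some loss.

Section 3 shows that one loss always returns the best classifier of the list when no column is empty, and then treats three classifiers.

Section 4 constructs truth tables whose quality encodes a combinatorial maximum.

Section 5 deduces the lower bounds and proves the matching upper bounds. The longer proofs are in the appendices.

## 2. Structuration of the data and optimal combinations

### 2.1. Notations

The *configuration* of an example $(x,y)$ is $\epsilon=(yh_1(x),\dots,yh_m(x))\in\{-1,1\}^m$. The *truth table* of a set of $n$ examples gives the number $\alpha(\epsilon)$ of examples in each configuration, also called a column. Any nonnegative integers arise in this way.

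Multiplying $\alpha$ by a positive constant changes nothing below, so we allow any nonzero function $\alpha\ge0$. The table is *full* if $\alpha(\epsilon)>0$ for all $\epsilon$. We write $e_j$ for the coordinate vectors.

A *loss* is a positive, strictly convex function $\phi$ of class $C^1$ with $\phi'<0$. These are the regularly classification calibrated functions of [3], taken positive as in the proofs of that paper. We write $w=-\phi'$. Any finitely many positive, strictly decreasing values can be interpolated by such a $w$.

The convexified risk is

$$C_\phi^\alpha(\beta)=\sum_\epsilon\alpha(\epsilon)\,\phi(\epsilon\cdot\beta),$$

and $\epsilon\cdot\beta$ is the *margin* of $\epsilon$.

### 2.2. Regular tables

A table is *regular* if every $\beta\ne0$ gives a negative margin to some nonempty column. This is the classical overlap condition [15]. It makes $C^\alpha_\phi$ strictly convex and infinite at infinity, so there is a unique point of minimum $\beta_\phi$. If the condition fails for some $\beta$, the risk is nonincreasing in that direction and has no unique point of minimum. Full tables are regular.

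**Definition 2.1** (from [3]). A regular table is of *poor quality* if $(\epsilon\cdot\beta_{\phi_1})(\epsilon\cdot\beta_{\phi_2})<0$ for some losses $\phi_1,\phi_2$ and some $\epsilon\in\{-1,1\}^m$. Otherwise we say that it is of *good quality*.

**Remark 2.2.** It is conjectured in [3, section 7] that a table is regular as soon as every two classifiers have a full table. This fails for all $m\ge4$. More precisely, full tables for all sublists of $s$ classifiers guarantee regularity if and only if $s>m/2$.

Indeed, if $s>m/2$ and $\beta\neq0$, the $s$ largest $|\beta_j|$ outweigh the others, so an example that opposes their signs has a negative margin. If $s\le m/2$, a table with support $\{\sum_j\epsilon_j\ge0\}$ is a counterexample.

### 2.3. The weights reached by some loss

The next lemma is the first-order condition of portfolio theory [4, 14], written for truth tables.

**Lemma 2.3.** *Let $\alpha$ be regular and $\beta\in\mathbb R^m$. Let $t_1<\dots<t_s$ be the distinct margins of the nonempty columns, and put*

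$$P_i=\sum_{\epsilon\cdot\beta\le t_i}\alpha(\epsilon)\,\epsilon .$$

*Then $\beta=\beta_\phi$ for some loss if and only if $\sum_i\lambda_iP_i=0$ for some $\lambda_1,\dots,\lambda_s>0$.*

*Proof.* The Euler equation is $\sum_\epsilon\alpha(\epsilon)w(\epsilon\cdot\beta)\epsilon=0$. Summation by parts turns it into $\sum_i\lambda_iP_i=0$, with $\lambda_s=w(t_s)$ and $\lambda_i=w(t_i)-w(t_{i+1})$ for $i<s$. As the loss varies, these coefficients take all positive values. ∎

## 3. The best classifier and the case of three classifiers

### 3.1. A loss that returns the best classifier

Let $\mu=\sum_\epsilon\alpha(\epsilon)\epsilon$. The classifier $h_1$ is strictly the most accurate of the $\pm h_j$ when $\mu_1>|\mu_j|$ for all $j\ge2$.

**Proposition 3.1.** *Let $m\geq 2$, let $\alpha$ be full, and let $h_1$ be strictly the most accurate. For*

$$\phi_N(x)=Ne^{-x/N}+e^{-N(x+1)},$$

*one has $\beta_{\phi_N}\to e_1$ as $N\to\infty$. Hence the table is of poor quality if and only if some loss gives a decision strictly opposite to that of $h_1$.*

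The loss $\phi_N$ imitates a linear loss on the $\ell^1$ ball, whose minimum is at a vertex. The same linearity is used for the hinge loss in [9].

*Proof.* Normalize $\sum\alpha=1$ and put $F_N=C^\alpha_{\phi_N}-N$. Some column has margin $-\|\beta\|_1$, so

$$F_N(\beta)\ge-\mu\cdot\beta+(\min\alpha)\,e^{N(\|\beta\|_1-1)}.$$

Since $F_N(0)\le1$ and $\mu\cdot\beta\le\|\beta\|_1$, we get $\limsup\|\beta_{\phi_N}\|_1\le1$. Since $F_N(re_1)\to-r\mu_1$ for $0<r<1$, we also get $\liminf\mu\cdot\beta_{\phi_N}\ge\mu_1$. The only point of the $\ell^1$ unit ball with $\mu\cdot\beta\ge\mu_1$ is $e_1$. ∎

Such a table is therefore of poor quality whenever boost or logit overrules the best classifier on one column.

### 3.2. An exact criterion for three classifiers

Let $m=3$ and let $\alpha$ be full. Denote by $\epsilon^1,\dots,\epsilon^4$ the configurations whose coordinates have product $+1$. Put

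$$p_i=\alpha(\epsilon^i),\qquad q_i=\alpha(-\epsilon^i),\qquad d_i=p_i-q_i,$$

and number them so that $d_1\ge d_2\ge d_3\ge d_4$. Define

$$\kappa=\max_{i\ge2}\frac{p_1+q_i}{q_1+p_i}\ge1,\qquad \kappa'=\max_{i\le3}\frac{q_4+p_i}{p_4+q_i}\ge1,$$

and consider the conditions

$$\text{(A)}\quad\max\Big(p_1-\kappa q_1,\ \frac{p_1}{\kappa}-q_1\Big)>d_2,\qquad\qquad\text{(B)}\quad\max\Big(q_4-\kappa'p_4,\ \frac{q_4}{\kappa'}-p_4\Big)>-d_3 .$$

**Theorem 3.2.** *If $d_2>d_3$, the table is of poor quality if and only if (A) or (B) holds. If $d_2=d_3$, it is of poor quality if and only if both hold.*

*Proof.* The only linear relation between the $\epsilon^i$ is $\sum_i\epsilon^i=0$. So the margins $Y_i=\epsilon^i\cdot\beta$ are arbitrary numbers of sum zero, and the Euler equations say that

$$p_iw(Y_i)-q_iw(-Y_i)=\lambda\qquad(i=1,\dots,4)$$

for some $\lambda$. Normalize $w(0)=1$. The left side decreases strictly in $Y_i$, so $Y_i$ has the sign of $d_i-\lambda$. In particular $Y_1\ge0\ge Y_4$ for every loss.

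We show that $\lambda>d_2$ for some loss if and only if (A) holds. Consider the open set

$$U=\{(u,v):0<u<1<v,\ v>\kappa u\}.$$

On its closure, $p_1u-q_1v$ is largest at $(1,\kappa)$ or at $(1/\kappa,1)$. Its supremum on $U$ is thus the left side of (A), and it is not attained.

Suppose that $\lambda\ge d_2$ and $\lambda>d_3$. Then $Y_2\le0$ and $Y_3,Y_4<0$, so $Y_1>|Y_i|$ for $i\ge2$. With $u=w(Y_1)$ and $v=w(-Y_1)$, we obtain

$$p_1u-q_1v=\lambda<p_iv-q_iu\qquad(i\ge2).$$

Hence $(u,v)\in U$, and (A) holds.

Conversely, assume (A) and choose $(u,v)\in U$ with $\lambda:=p_1u-q_1v>d_2$. For $i\ge2$ we have $d_i<\lambda<p_iv-q_iu$, so some $\tau_i\in(0,1)$ solves

$$p_i\big(1+\tau_i(v-1)\big)-q_i\big(1-\tau_i(1-u)\big)=\lambda .$$

Put $Y_i=-\tau_i$ and $Y_1=\tau_2+\tau_3+\tau_4$. Prescribe

$$w(-Y_1)=v,\quad w(-\tau_i)=1+\tau_i(v-1),\quad w(0)=1,\quad w(\tau_i)=1-\tau_i(1-u),\quad w(Y_1)=u.$$

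These values are positive and strictly decreasing, and they solve the Euler equations.

Replacing $\epsilon^i$ by $-\epsilon^{5-i}$ shows that $\lambda<d_3$ for some loss if and only if (B) holds. This settles the case $d_2=d_3$.

Finally, the six classifiers $\pm h_j$ are each right on exactly two of the $\epsilon^i$, and all six pairs occur. If $d_2>d_3$, the one that is right on $\epsilon^1$ and $\epsilon^2$ is strictly the most accurate. By proposition 3.1, the quality is poor exactly when some loss gives $Y_2<0$ or $Y_3>0$. ∎

**Example 3.3.** Take three classifiers with independent errors and accuracies $4/5$, $3/4$ and $7/10$. Out of 200 examples, the pairs $(p_i,q_i)$ are $(84,3)$, $(12,21)$, $(9,28)$ and $(7,36)$.

Logit returns $(\ln4,\ln3,\ln\frac73)$ and boost returns half of this vector, so the test of [3] detects nothing. However $\kappa=12$, and (A) reads $48>-9$. The quality is poor.

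**Corollary 3.4.** *For every finite list of losses, there is a training set of poor quality, with three classifiers and a full table, on which all the listed losses return the same classifier.*

*Proof.* The full tables for which $h_1$ is strictly the most accurate form a convex set. Since $\beta_\phi$ is continuous in $\alpha$, those of poor quality form an open subset. This subset contains example 3.3. It misses the tables with $d_1=d_2>d_3=d_4$, where (A) and (B) fail. So some table $\alpha^0$ of good quality in the convex set is a limit of tables of poor quality.

When $d_2>d_3$, the proof above shows that $\lambda\ge d_2$ already implies (A), and that $\lambda\le d_3$ implies (B). At $\alpha^0$, every loss therefore returns $h_1$ with no zero margin. For the finitely many listed losses, this remains true near $\alpha^0$, where there are rational tables of poor quality. ∎

## 4. A family of truth tables that encodes a maximum

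### 4.1. Staircases

Fix $k\ge1$ and numbers $\Delta_1,\dots,\Delta_k\ge0$ of sum at most $1$, called *jumps*. In $\{0,1\}^k$, put $c_0=0$ and $c_j=e_1+\dots+e_j$.

**Definition 4.1.** A *staircase* is a function on $\{0,1\}^k$ of the form

$$f(u)=1+\sum_{j=1}^k\Delta_j\,\mathbb 1_{u\cdot x>t_j},\qquad x\in(0,\infty)^k,\quad c_{j-1}\cdot x<t_j<c_j\cdot x .$$

For $g:\{0,1\}^k\to\mathbb R$, let $V(g)$ be the maximum of $\langle g,f\rangle=\sum_ug(u)f(u)$ over all staircases.

There are finitely many staircases, and all satisfy $f(0)=1$.

### 4.2. The tables

Let $m=k+3$. We index the pairs of opposite columns by the points

$$p=(1,a,u,b),\qquad a,b\in\{0,1\},\quad u\in\{0,1\}^k,$$

through $\epsilon(p)=2p-(1,\dots,1)$. The parameters of the construction are:

- two numbers $\zeta,\delta\in(0,1]$;
- two nonnegative functions $g_0,g_1$ on $\{0,1\}^k$, of joint total mass at most $1$;
- a nonnegative function $\pi$ of $p$, of total mass at most $1$.

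Put $\eta_{-1}=\frac12$, and $\eta_j=1+\sum_{i=1}^j\big(\Delta_i+\frac\zeta{2k}\big)$ for $0\le j\le k$. The following points are called *heavy*.

| point $p$ | level | $\rho_0(p)$ | $s(p)$ |
|---|---|---|---|
| $(1,0,0,0)$ | $-1$ | $2$ | $2\eta_{-1}$ |
| $(1,1,c_j,b)$, for $0\le j\le k$ and $b\in\{0,1\}$ | $j$ | $1$ | $\eta_j$ |

At all other points, $\rho_0=s=0$. Define

$$\rho(p)=\rho_0(p)+\delta\,a\,g_b(u)+\delta^2\pi(p),$$

$$\alpha(\epsilon(p))=\rho(p)+\delta s(p),\qquad\alpha(-\epsilon(p))=\rho(p).\tag{4.1}$$

The heavy points span $\mathbb R^m$ and both their columns are nonempty, so the table is regular. It is full when $\pi$ is positive everywhere.

The heavy points force the margins of the successive levels to increase, but leave their spacing to the loss. They pull the weight of $h_m$ in neither direction. Its sign is decided by the light examples $g_0$ and $g_1$, and a negative sign allows the vote to overrule $h_1$.

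**Theorem 4.2.** *There is an absolute constant $K$ such that, for $\delta\le\zeta/(Kk^2)$, the table (4.1) has the following properties.*

1. *If $V(g_1-g_0)\le-\zeta$, every loss gives $\beta_1>\sum_{j\ge2}|\beta_j|$. The resulting classifier is always $h_1$, and the quality is good.*
2. *If $V(g_1-g_0)\ge\zeta$, two losses give opposite decisions on $(+1,-1,\dots,-1,+1)$, and the quality is poor. Both losses can be taken to be positive combinations of $m+1$ translates of logit.*

The proof is given in appendix A.

## 5. The cost of an exact test for $m$ classifiers

### 5.1. Computing time

We use the exponential time hypothesis (ETH) of [5] in the form provided by the sparsification lemma [6]: 3-SAT with at most $N$ variables and $N$ clauses cannot be solved in time $2^{o(N)}$.

**Theorem 5.1.** *Consider the problem of deciding whether $n$ examples, given by their configurations, form a regular table of poor quality.*

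1. *The problem is NP-complete.*
2. *Given the truth table, it can be solved in time $3^{m^2+O(m)}(\log n)^{O(1)}$.*
3. *Under ETH, it cannot be solved in time $2^{o(m^2)}n^{O(1)}$, even for full tables with $n=2^{O(m)}$.*

The reductions start from the *halfspace problem*. Its input is an integer $B$ and a function $F:\{0,1\}^d\to\mathbb Z$, listed on its support. The question is whether some set $H=\{v:v\cdot\xi>t\}$ satisfies $F(H):=\sum_{v\in H}F(v)\ge B$. We measure an instance by $W=d+|B|+\sum_v|F(v)|$.

**Lemma 5.2.** *The halfspace problem is NP-hard with $W$ polynomial in $d$. Moreover, a 3-SAT formula with at most $N$ variables and $N$ clauses can be turned, in time $2^{O(\sqrt N)}$, into an equivalent instance with $d=\Theta(\sqrt N)$ and $W=2^{O(\sqrt N)}$.*

The proof is given in appendix B.

*Proof of theorem 5.1.* **Upper bounds.** Regularity is tested by linear programming.

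A certificate of poor quality consists of a configuration $\epsilon$ and two orderings of the examples, with ties allowed. One checks that the first ordering is that of the margins of some $\beta$ with $\epsilon\cdot\beta>0$, and the second that of some $\beta$ with $\epsilon\cdot\beta<0$. One then checks the condition of lemma 2.3 for each ordering. All these checks are linear programs, so the problem is in NP.

For item 2, consider the hyperplanes $a\cdot\beta=0$ with $a\in\{-1,0,1\}^m\setminus\{0\}$. They cut $\mathbb R^m$ into at most $3^{m^2+O(m)}$ relatively open faces. These can be listed by adding the hyperplanes one at a time and solving linear programs. On each face, the order and the signs of the $2^m$ margins are constant. It remains to apply lemma 2.3 to each face and to record the signs that occur on the accepted faces.

**Lower bounds.** Given $(F,B)$, take $k=2d+1$, with $\Delta_k=1$ and all other jumps zero. Put $\iota(v)=(v,\mathbf 1-v,1)$ and write $x=(x',x'',x_k)$. Every staircase satisfies $f\circ\iota=1+\mathbb 1_H$ for some halfspace $H$.

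Every $H=\{v\cdot\xi>t\}$ occurs. Indeed, choose the coordinates of $x''$ large, put $x'=x''+\xi$, choose $x_k$ large, and put $t_k=t+\sum_ix''_i+x_k$. Then $c_{k-1}\cdot x<t_k<c_k\cdot x$.

Define $\tilde g(\iota(v))=2F(v)$ and $\tilde g(0)=1-2B-2\sum_vF(v)$, with $\tilde g=0$ elsewhere. Then

$$V(\tilde g)=2\big(\max_HF(H)-B\big)+1,$$

which is at least $1$ if the answer is yes and at most $-1$ otherwise.

Let $\zeta=1/\|\tilde g\|_1$ and $\delta=1/\lceil Kk^2/\zeta\rceil$. Let $g_1$ and $g_0$ be the positive and negative parts of $\zeta\tilde g$. By theorem 4.2, the table (4.1), which has $m=2d+4$ classifiers, is of poor quality exactly when the answer is yes.

If $\pi$ is the unit mass at $(1,0,0,1)$, clearing denominators gives $W^{O(1)}$ examples, which proves item 1. If $\pi$ is uniform, we get a full table with $2^mW^{O(1)}$ examples. With the second part of lemma 5.2, an algorithm as in item 3 would then solve 3-SAT in time $2^{o(N)}$. ∎

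In these instances, the disputed column is nonempty. So both lower bounds persist if only contradictions on training examples count. They also persist if only positive combinations of translates of logit are allowed as losses.

### 5.2. Size of the formulae

A *polynomial test* for $m$ classifiers is a finite family of real polynomials in the $2^m$ proportions of the table, such that their signs (negative, zero or positive) determine the quality of every full table. The rule that reads the signs is arbitrary. After clearing denominators, theorem 3.2 is such a test.

Let $D_m$ be the least possible sum of the degrees of a polynomial test.

**Theorem 5.3.** *One has $\log_2D_m=2m^2+O(m\log m)$.*

The lower bound rests on the following count, proved in appendix C.

**Lemma 5.4.** *For a suitable choice of the jumps, the convex hull of the staircases on $\{0,1\}^k$ has at least $2^{2k^2-O(k\log k)}$ vertices.*

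*Proof of theorem 5.3.* **Upper bound.** A finite family of vectors has a vanishing combination with positive coefficients if and only if each vector belongs to a minimal dependent subfamily that has one. By Cramer's rule, this depends only on the signs of the minors of the family.

By lemma 2.3, the quality is therefore determined by the signs of the entries $\alpha(\epsilon)$ together with those of the $r\times r$ minors of the matrices

$$\Big(\sum_{\epsilon\cdot\beta\le t_1}\alpha(\epsilon)\epsilon,\ \dots,\ \sum_{\epsilon\cdot\beta\le t_r}\alpha(\epsilon)\epsilon\Big),\qquad r\le m,\quad(\beta,t)\in\mathbb R^{m+r}.$$

After increasing the $t_i$ slightly, each matrix corresponds to a region cut out by the $r2^m$ hyperplanes $\epsilon\cdot\beta=t_i$. For each $r$ there are at most $(m2^m+1)^{2m}$ regions. Each gives at most $2^m$ minors, of degree at most $m$. The total degree is at most $2^{2m^2+O(m\log m)}$.

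**Lower bound.** Take a test of total degree $D$. Homogenize it with $\sum_\epsilon\alpha(\epsilon)$, so that it applies to tables that are not normalized. Use (4.1) with $k=m-3$, the jumps of lemma 5.4, $\pi$ uniform and $\delta=\zeta/(Kk^2)$.

Let $\Omega$ be the open set of positive pairs $(g_0,g_1)$ of total mass less than $1$. For fixed $\zeta$, the table is full and is an affine function on $\Omega$, so the test becomes a family of polynomials in $(g_0,g_1)$.

Let $Q_\zeta$ be the product of those that are not identically zero, scaled so that its vector of coefficients has norm $1$. Along some sequence $\zeta\to0$, it converges to a nonzero polynomial $Q$ of degree at most $D$.

We claim that $Q$ vanishes at each point of $\Omega$ where $V(g_1-g_0)=0$. Since $f(0)=1$ for all staircases, adding $\pm\zeta$ to $g_1(0)$ changes $V$ by $\pm\zeta$. For small $\zeta$, the two resulting points are in $\Omega$, and their tables have different qualities by theorem 4.2. Some polynomial of the test thus has different signs at these two points. It is a factor of $Q_\zeta$ and vanishes on the segment joining them. Letting $\zeta\to0$ proves the claim.

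Now let $f$ be a vertex of the convex hull of the staircases. Choose $g$ for which $f$ is the only staircase maximizing $\langle g,\cdot\rangle$, and adjust $g(0)$ so that $\langle g,f\rangle=0$. After scaling, $g=g_1-g_0$ with $(g_0,g_1)\in\Omega$.

Near this point, $V(g_1-g_0)=\langle g_1-g_0,f\rangle$. So $Q$ vanishes on an open piece of the hyperplane $\langle g_1-g_0,f\rangle=0$, and this linear form divides $Q$. Distinct vertices give forms that are not proportional, because $f(0)=1$. Hence $D$ is at least the number of vertices. ∎

## 6. Conclusions and perspectives

The comparison of boost and logit in [3] can be replaced by an exact criterion for full tables of three classifiers. No comparably simple criterion exists for $m$ classifiers:

- Deciding the quality is NP-complete, although each individual loss leads to a convex problem.
- Under ETH, compressing the data into $2^m$ numbers does not lead to a test polynomial in $2^m$. The optimal time is $2^{\Theta(m^2)}$.
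- The optimal polynomial test has total degree $4^{m^2+O(m\log m)}$.

Two questions remain open. The first is the constant in the exponent of the optimal time, for which we only have the upper bound $\log_23$. The second is the cost of the test for a narrower class of losses, such as the positive mixtures of exponentials, to which proposition 3.1 still applies.

## Appendix A. Proof of theorem 4.2

All constants in $O(\cdot)$ are absolute, and $K$ is chosen large compared with them.

Put $g=g_1-g_0$. In this appendix, staircases are taken with the jumps $\eta_j-\eta_{j-1}=\Delta_j+\zeta/(2k)$, and $\hat V$ denotes the corresponding maximum of $\langle g,f\rangle$. Since $\|g\|_1\le1$, we have $|\hat V-V(g)|\le\zeta/2$.

### A.1. The gradient

Introduce the coordinates

$$\gamma=(\gamma_{-1},\gamma_0,\gamma_1,\dots,\gamma_k,\theta)=\Big(\beta_1-\sum_{j\ge2}\beta_j,\ 2\beta_2,\ \dots,\ 2\beta_m\Big).$$

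Write $x=(\gamma_1,\dots,\gamma_k)$ and $Y_j=\gamma_{-1}+\dots+\gamma_j$. The margin of $\epsilon(p)$ is

$$X_p=p\cdot\gamma=\gamma_{-1}+a\gamma_0+u\cdot x+b\theta .$$

For a loss, the function $\psi(X)=(w(-X)-w(X))/\delta$ is continuous, odd and strictly increasing. The gradient of the risk with respect to $\gamma$ is $\delta G$, where

$$G=(G_{-1},\dots,G_k,G_\theta)=\sum_p\big[\rho(p)\psi(X_p)-s(p)w(X_p)\big]\,p .$$

With the convention $G_{k+1}=0$, we use the linear forms

$$\ell_j(G)=G_j-G_{j+1}\quad(-1\le j\le k),\qquad\ell_\theta(G)=2G_\theta-G_0 .$$

They form a basis, and they are bounded by $2$ in absolute value on all points $p$. On the heavy points, $\ell_j$ is the indicator of level $j$. Also $\ell_\theta(p)=2b-a$.

### A.2. Proof of item 1

Fix a loss with $w(0)=1$. Let $\gamma$ minimize the risk on $[0,\infty)^m$. Then $G\ge0$, and each coordinate of $G$ vanishes where that of $\gamma$ is positive. We show that all coordinates of $\gamma$ are positive. By convexity, $\gamma$ is then the global point of minimum, and item 1 follows.

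**Step 1: a bound independent of the loss.** All $X_p$ lie in $[0,\bar X]$, where $\bar X=Y_k+\theta$ is the margin of a heavy point. Therefore

$$0=\gamma\cdot G\ge\bar X\Big(\psi(\bar X)-\sum_ps(p)\Big).$$

Hence $\psi(\bar X)=O(k)$, which also holds if $\bar X=0$. For every $p$, it follows that

$$0\le\psi(X_p)=O(k),\qquad0\le1-w(X_p)\le\delta\psi(X_p)=O(k\delta).$$

**Step 2: the effect of $\theta$ is small.** We have

$$2G_\theta-G_0=\sum_{j=0}^kE_j+\delta\sum_u\big[g_1(u)\psi(Y_0+u\cdot x+\theta)-g_0(u)\psi(Y_0+u\cdot x)\big]+O(k\delta^2),\tag{A.1}$$

where

$$E_j=\big[\psi(Y_j+\theta)-\psi(Y_j)\big]+\eta_j\big[w(Y_j)-w(Y_j+\theta)\big].$$

Both brackets in $E_j$ are nonnegative. If $\theta>0$, the left side of (A.1) equals $-G_0\le0$, so $\psi(Y_j+\theta)-\psi(Y_j)=O(k\delta)$ for $0\le j\le k$. This is trivially true if $\theta=0$. With $r_j=\psi(Y_j)-\eta_j$, we deduce that

$$G_j-G_{j+1}=2r_j+O(k\delta)\qquad(-1\le j\le k).\tag{A.2}$$

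**Step 3: the $\gamma_j$ are positive.** Suppose that the largest of $G_{-1},\dots,G_k$ is $G_i>0$. Then $\gamma_i=0$, and $r_i\ge-O(k\delta)$ by (A.2).

If $i=-1$, then $r_i=-\frac12$, a contradiction. If $i\ge0$, then (A.2) also gives $r_{i-1}\le O(k\delta)$. But $Y_i=Y_{i-1}$, so

$$r_{i-1}-r_i=\eta_i-\eta_{i-1}\ge\frac\zeta{2k},$$

which contradicts $\delta\le\zeta/(Kk^2)$.

Hence $G_{-1}=\dots=G_k=0$, and all $r_j$ are $O(k\delta)$. It follows that $0<\psi(Y_{-1})<\psi(Y_0)<\dots<\psi(Y_k)$, so all $\gamma_j$ are positive.

**Step 4: $\theta$ is positive.** Suppose that $\theta=0$. Then (A.1) gives

$$0\le2G_\theta/\delta=\sum_ug(u)\,\psi(Y_0+u\cdot x)+O(k\delta).\tag{A.3}$$

For $1\le j\le k$, draw $t_j$ at random in $(c_{j-1}\cdot x,\ c_j\cdot x)$, with distribution function

$$t\mapsto\frac{\psi(Y_0+t)-\psi(Y_{j-1})}{\psi(Y_j)-\psi(Y_{j-1})}.$$

Let $f$ be the resulting random staircase. If $c_{j-1}\cdot x\le u\cdot x\le c_j\cdot x$, then for one and the same $\tau\in[0,1]$,

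$$\psi(Y_0+u\cdot x)=(1-\tau)\psi(Y_{j-1})+\tau\psi(Y_j),\qquad\mathbb Ef(u)=(1-\tau)\eta_{j-1}+\tau\eta_j .$$

These two numbers differ by $O(k\delta)$. The right side of (A.3) is thus at most

$$\hat V+O(k\delta)\le-\zeta/2+O(k\delta)<0,$$

a contradiction. ∎

### A.3. Proof of item 2

We choose the weights first, and then construct a loss for which they are optimal.

**Step 1: the weights.** Take a staircase $f$ with $\langle g,f\rangle=\hat V\ge\zeta/2$, and let $x,t_1,\dots,t_k$ be its parameters. By increasing the $t_j$ slightly and rescaling, we may assume that $|u\cdot x-t_j|\ge5$ for all $u$ and $j$. In particular $x_j\ge10$.

For $z\in\{1,3\}$, put

$$\gamma=(z,\ c_k\cdot x+4,\ x,\ -2).$$

The margin of $(1,0,0,1)$ is $z-2$, which has opposite signs in the two cases. It suffices to show that, in both cases, $\gamma$ is optimal for some loss.

**Step 2: a step function.** Put

$$\sigma_{-1}=0,\qquad\sigma_0=Y_0-3,\qquad\sigma_j=Y_0+t_j\ \ (1\le j\le k),\qquad\sigma_{k+1}=Y_k-1.$$

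These numbers increase, and no $|X_p|$ is equal to any of them. Moreover:

- $|X_p|<\sigma_0$ if $a=0$, and $X_p>\sigma_0$ if $a=1$;
- for $a=1$ and $1\le j\le k$, we have $X_p>\sigma_j$ exactly when $u\cdot x>t_j$;
- only $p=(1,1,c_k,0)$ satisfies $X_p>\sigma_{k+1}$.

We solve $G=0$ with

$$w(X)=1+\delta\sum_{j=-1}^{k+1}J_j\,\mathbb 1_{X<-\sigma_j}.$$

For $X>0$, this gives $w(X)=1$ and $\psi(X)=\sum_jJ_j\mathbb 1_{X>\sigma_j}$. Take as unknowns $J_{k+1}$ and the sums $\psi_j=J_{-1}+\dots+J_j$ for $-1\le j\le k$. The equations $\ell_j(G)=0$ and $\ell_\theta(G)=0$ read

$$2\psi_j+J_{k+1}\mathbb 1_{j=k}+L_j=2\eta_j,\qquad J_{k+1}=L_\theta,$$

where

$$L_\bullet=\sum_p\big(\rho(p)-\rho_0(p)\big)\,\ell_\bullet(p)\,\psi(X_p).$$

Each $|\psi(X_p)|$ is at most twice the maximum norm of the unknowns, so each $L_\bullet$ is a linear form of norm $O(\delta)$. Without these forms, the system has an inverse of norm $O(1)$. The full system is therefore invertible, and its solution satisfies

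$$\psi_j=\eta_j+O(\delta),\qquad J_{k+1}=O(\delta).$$

Consequently $J_{-1},\dots,J_k$ are positive. Also $\psi(X_p)=f(u)+O(\delta)$ whenever $a=1$. Substituting this in the last equation gives

$$J_{k+1}=\delta\big(\langle g,f\rangle+O(\delta)\big)>0 .$$

**Step 3: smoothing.** In $w$, replace each $\mathbb 1_{X<-\sigma_j}$ by $(1+e^{N(X+\sigma_j)})^{-1}$, and the constant $1$ by $(1+e^{N(X-Y_k-1)})^{-1}$. At the finitely many points $\pm X_p$, the new functions converge to the old ones as $N\to\infty$.

The linear system $G=0$ therefore converges to the invertible system above. For large $N$, it has a solution with all $J_j>0$. The resulting $w$ comes from a loss, whose point of minimum is $\gamma$. After multiplying the weights by $N$, this loss becomes a positive combination of $m+1$ translates of logit. ∎

## Appendix B. Proof of lemma 5.2

**NP-hardness.** This is a classical covering reduction, in the manner of [7]. Take a graph with $d$ vertices and edge set $E$, and an integer $0\le s\le d$. Put $F(0)=d+1$, put $F(e_i+e_j)=d+1$ for each edge $ij$, and put $F(e_i)=-1$ for each vertex. Let $B=(d+1)(|E|+1)-s$.

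If $F(H)\ge B$, then $H$ contains $0$, all the points $e_i+e_j$ with $ij\in E$, and at most $s$ points $e_i$. For each edge, $t<0$ and $\xi_i+\xi_j>t$ give $\xi_i+\xi_j>2t$. So $e_i$ or $e_j$ lies in $H$, and we obtain a vertex cover of size at most $s$.

Conversely, given such a cover, take $t=-1$, with $\xi_i=2$ on the cover and $\xi_i=-2$ elsewhere.

**Reduction from 3-SAT.** We use the standard grouping into blocks of size $\sqrt N$. Let $r=\lceil\sqrt N\rceil$ and $L=3r$. Split the variables into $r$ groups of size at most $r$, and do the same with the clauses.

For $1\le i,j\le r$, let $R_{ij}\subset\{0,1\}^{2L}$ be the set of pairs of words $(a,a')$ of length $L$ such that, ignoring unused bits:

- $a$ is an assignment of the $i$-th group of variables;
- $a'$ is a satisfying assignment of the variables of the $j$-th group of clauses;
- the two assignments agree on their common variables.

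Let $R_{i0}$ consist of all $(a,0)$, let $R_{0j}$ consist of all $(0,a')$, and let $R_{00}=\{(0,0)\}$. The formula is satisfiable if and only if there are words $a_i,a'_j$ with $(a_i,a'_j)\in R_{ij}$ for all $0\le i,j\le r$.

Name the coordinates of $\xi$ as follows:

$$A_1,\dots,A_r,\quad A'_1,\dots,A'_r,\quad z_1,\dots,z_{2L},\quad\tau,\ \tau',\quad y_1,\dots,y_{2L+2}.$$

Put $A_0=A'_0=0$. A sum $S$ of distinct coordinates designates a point of the cube, and $[S]:=\mathbb 1_{S>t}$ indicates whether that point is in $H$. Denote by $S_l<S'_l$ the $2L+2$ inequalities

$$0<\tau,\qquad\tau<\tau',\qquad\tau+\tau'+z_1+\dots+z_{q-1}<z_q\quad(1\le q\le2L).$$

Put $T_{ij}(\omega)=A_i+A'_j+\omega\cdot z$ and $Q=(r+1)^24^L$. Define $F$ by collecting the coefficient of each point in

$$F(H)=Q\sum_l\big([y_l+S'_l]-[y_l+S_l]\big)+\sum_{i,j=0}^r\ \sum_{\omega\in R_{ij}}\big([T_{ij}(\omega)+\tau]-[T_{ij}(\omega)]\big),$$

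and let $B=Q(2L+2)+(r+1)^2$. The size of the instance and the time needed to write it are as stated.

Suppose that $F(H)\ge B$. The second part of $F(H)$ is at most $Q$, so each difference in the first part equals $1$. Hence all the inequalities $S_l<S'_l$ hold. In particular, the numbers $\omega\cdot z$ for distinct $\omega$ differ by more than $2\tau>0$.

For given $i,j$, the inner sum counts the words $\omega\in R_{ij}$ with $T_{ij}(\omega)\in(t-\tau,t]$, and there is at most one. To reach $B$, there must be exactly one for every $i,j$. Call it $\omega_{ij}$. Then

$$\big|(\omega_{ij}-\omega_{i0}-\omega_{0j})\cdot z\big|=\big|T_{ij}(\omega_{ij})+T_{00}(0)-T_{i0}(\omega_{i0})-T_{0j}(\omega_{0j})\big|<2\tau .$$

Since $\omega_{i0}+\omega_{0j}\in\{0,1\}^{2L}$, this forces $\omega_{ij}=\omega_{i0}+\omega_{0j}$. So the formula is satisfiable.

Conversely, given suitable words $a_i$ and $a'_j$, take

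$$t=0,\quad\tau=1,\quad\tau'=2,\quad z_q=4^q,\quad y_l=-S_l,\quad A_i=-(a_i,0)\cdot z,\quad A'_j=-(0,a'_j)\cdot z .$$

Then $F(H)=B$. ∎

## Appendix C. Proof of lemma 5.4

Let $N_d$ be the number of subsets of $\{0,1\}^d$ of the form $\{v\cdot\xi>t\}$. Refining a theorem of Zuev [16], Kahn, Komlós and Szemerédi [8, section 4] proved that

$$\log_2N_d=d^2-d\log_2d+O(d).$$

For large $k$, let $d$ be the largest integer with $d+2+2L\le k$, where $L=\lceil\log_2(4d+2)\rceil$. Then $d=k-O(\log k)$. It suffices to exhibit $N_d\,2^{d(d-1)}$ vertices.

**Step 1: reference weights and jumps.** Put

$$x^*=(2d;\ \underbrace{2,\dots,2}_{d};\ 1;\ \underbrace{1,2,\dots,2^{L-1}}_{\text{first ruler}};\ \underbrace{1,2,\dots,2^{L-1}}_{\text{second ruler}};\ 1,\dots,1)\in\mathbb R^k,$$

and let $\nu(u)=u\cdot x^*$ and $T=4d+1$. Any integer from $0$ to $T$ can be written in binary on either ruler. We have

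$$\nu(c_i)=2d+2i-2\quad(1\le i\le d+1),\qquad\nu(c_{d+2})=T,\qquad\nu(c_{d+3})=T+1.$$

Take $\Delta_2=\dots=\Delta_{d+1}=\sigma:=1/(d\,2^{k+2})$ and $\Delta_{d+3}=\frac12$, with all other jumps zero. Write $t=t_{d+3}$ for the threshold of the large jump.

**Step 2: a face of the convex hull.** Let

$$A=\{u:\nu(u)=T,\ u_{d+2}=0\},\qquad A'=\{u:\nu(u)=T+1\}.$$

Call a staircase *aligned* if $u\cdot x\le t$ on $A$ and $u\cdot x>t$ on $A'$. For an aligned staircase and $u\in A$, the point $u+e_{d+2}$ is in $A'$, so

$$u\cdot x>t-x_{d+2}>c_{d+1}\cdot x .$$

Hence $f=1+d\sigma$ on $A$ and $f=\frac32+d\sigma$ on $A'$. The linear form $\sum_{A'}f-\sum_Af$ thus takes one value $M$ on all aligned staircases.

On any other staircase, the large jump misplaces some point, so the form is at most $M-\frac12+d\sigma|A|<M$. The aligned staircases, which exist by step 4, therefore generate a face.

**Step 3: two-valued coordinates on this face.** Consider an aligned staircase. Suppose that $u$ and $u'$ vanish at coordinate $d+2$ and on the second ruler, and that $\nu(u')=\nu(u)+1\le T$. Writing $T-\nu(u)$ on the second ruler sends $u$ into $A$ and $u'$ into $A'$. Therefore $u\cdot x<u'\cdot x$.

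For $1\le i\le d$ and $v\in\{0,1\}^d$, define a point $u(i,v)$. It carries $v$ in the coordinates $2,\dots,d+1$, the number $2d+2i-1-2\sum_jv_j$ on the first ruler, and zeros elsewhere. Then

$$\nu(c_i)+1=\nu(u(i,v))=\nu(c_{i+1})-1.$$

The preceding observation gives $c_i\cdot x<u(i,v)\cdot x<c_{i+1}\cdot x$, so

$$f(u(i,v))=1+(i-1)\sigma+\sigma\,\mathbb 1_{u(i,v)\cdot x>t_{i+1}} .$$

The projection on the coordinates $u(i,v)$ thus sends the aligned staircases to vertices of one box. The face has at least as many vertices as there are distinct patterns of these indicators.

**Step 4: counting the patterns.** Given $\xi\in\mathbb R^d$ and $s_1,\dots,s_d\in\mathbb R$, obtain $x$ by adding $\tau\xi$ to the coordinates $2,\dots,d+1$ of $x^*$. Take $t=T+\frac12$ and $t_{i+1}=2d+2i-1+\tau s_i$. The other thresholds carry no jump and may be placed anywhere in their intervals.

For small $\tau>0$, this is an aligned staircase, and its pattern is $\mathbb 1_{v\cdot\xi>s_i}$.

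For $i=1$, we can obtain each of the $N_d$ halfspaces, using a vector $\xi$ for which the $2^d$ values $v\cdot\xi$ are distinct. Once $\xi$ is fixed, each of $s_2,\dots,s_d$ gives $2^d+1$ different sets. There are therefore at least

$$N_d\,2^{d(d-1)}=2^{2k^2-O(k\log k)}$$

patterns. ∎
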